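# The price of tracking capacity in delayed online learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feedback in online learning often arrives late, and a learner may be able to wait for only $C$ observations at a time. We determine how large $C$ must be for the learner to match an unconstrained learner on every delay sequence. Over $T$ rounds, the answer is of order $\log\log T$.

For online convex optimization against an adaptive adversary, the largest factor by which $C$ slots increase the minimax regret of a delay sequence is $\Theta(T^{1/(2^{C+2}-2)})$, with absolute constants. The optimal capacity is therefore $\log_2\log T+O(1)$. Against an oblivious adversary in high dimension it is $\log_3\log T+O(1)$. It is $\Theta(\log\log T)$ for experts and $\Theta(K/\log K+\log\log T)$ for $K$-armed bandits. Our algorithms learn each delay only when it expires, while our lower bounds allow the learner to know all delays in advance.

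## 1 Introduction

Waiting for feedback uses resources. A clinic must keep monitoring a patient to learn the outcome of a treatment, and a service must keep a session open to observe a purchase. Ryabchenko, Attias and Roy [13] model this with $C$ tracking slots. The feedback of a round is received only if the round occupies a slot throughout its delay. They ask for the *optimal capacity*, the smallest $C$ at which the constraint costs only a constant factor in regret. With full information, they show that it is constant for equal delays. For varying delays they place it between $\Omega(1)$ and $O(\log T)$.

These results compare the constrained learner with a bound of order $\sqrt{T+D}$, where $D$ is the total delay. That bound can be polynomially larger than what an unconstrained learner achieves on the same delays. Matching it therefore does not show that extra slots are useless. The question of how many slots are needed to match the unconstrained learner *on each delay sequence* remains.

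We settle this question. The main difficulty is that delays can be nested. A slot committed to a slow round is unavailable to the faster rounds that follow, and those may in turn block still faster rounds. We show that no constant number of slots overcomes this. Against an adaptive adversary, one, two and three slots lose factors of order exactly $T^{1/6}$, $T^{1/14}$ and $T^{1/30}$.

Our methodological contribution is a sampler whose tracking probabilities depend on which slots are already full. Each round is offered to the first free slot, and the sampling rate is roughly squared from one slot to the next. The chance of reaching slot $k$ then falls doubly exponentially in $k$, which pays for the larger importance weights used there. A family of nested delay sequences obeys the same recursion and gives the matching lower bound.

We apply these tools to convex optimization, experts and bandits. For example, once $C\ge 2\log_2\log_2T$, we determine the minimax bandit regret of every delay sequence at capacity $C$, up to an absolute constant. On some sequences our regret is $O(\sqrt T)$ with $O(\log\log T)$ slots, whereas the guarantees of [15, 18] are of order $T^{2/3}$ with unlimited slots.

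### 1.1 Related work

Without a capacity constraint, regret $O(\sqrt{T+D})$ for convex losses is due to [12]. Zimmert and Seldin [18] obtain the bandit bound
$$O\Big(\sqrt{KT}+\min_E\big\{|E|+\sqrt{D_{\bar E}\log K}\big\}\Big),$$
where $D_{\bar E}$ is the total delay outside a skipped set $E$. An analogue for convex losses is in [15]. The skipping term is tight for non-increasing delays [10].

The closest work is [13] and its extension to convex losses [14]. Experts with a single slot and a total delay budget are studied in [19]. Xiang, Yang and Shen [17] show that reordering delays can change the minimax regret of capacity-constrained bandit optimization polynomially. Their lower bound persists with unlimited capacity, whereas our separations are caused by the capacity.

Our algorithms work in the semi-clairvoyant model (see [14, 17]), where expirations are announced, and they may drop tracked rounds. This differs from the two main models of [13], which either reveal delays at once and forbid dropping, or hide untracked expirations. Our lower bounds hold in all of these models.

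The sampler uses random priorities and thresholds, as in priority sampling [5]. Its thresholds are sequential thresholding rules in the sense of Ting [16], who shows that inverse-threshold weights remain unbiased under such rules. Running one undelayed learner per slot follows [9]. Our prices are in the style of online primal-dual algorithms [3], and the occupancy recursion resembles the layered induction of [2].

## 2 Tracking design and estimation

We first define the problem and a measure of the difficulty of a delay sequence. We then build the sampler and the sequences that limit every sampler. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

### 2.1 Delayed feedback with limited capacity

The horizon $T\ge4$ and the capacity $C\ge 1$ are known. The delays $\mathbf d=(d_1,\dots,d_T)$ are nonnegative integers fixed before the game. Let $e_t=\min\{t+d_t,T\}$ and $I_t=\{t,\dots,e_t\}$. Truncation at $T$ affects no decision. Round $t$ has four steps.

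1. The learner may permanently drop any tracked rounds.
2. It plays $x_t$ and suffers $f_t(x_t)$.
3. If fewer than $C$ rounds are tracked, it may start tracking $t$.
4. It is told which rounds $s$ have $e_s=t$. Those that are tracked have their feedback *delivered* and leave their slots.

The regret is $\mathbb E\max_u\sum_t\big(f_t(x_t)-f_t(u)\big)$. We consider three games.

- **Convex optimization.** The domain is a Euclidean unit ball, the losses are convex, and the feedback is a subgradient $g_t$ at $x_t$. Subgradients have norm at most 1.
- **Experts.** The domain is the simplex on $K\ge2$ actions, $f_t(x)=\langle\ell_t,x\rangle$ with $\ell_t\in[0,1]^K$, and the feedback is $\ell_t$.
- **Bandits.** The losses are as for experts. The learner draws $i_t\sim x_t$, and the feedback is $\ell_{t,i_t}$.

An *oblivious* adversary fixes the losses and the choice of subgradients in advance. An *adaptive* adversary may use the past plays and deliveries. For experts and bandits the adversary is oblivious.

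Let $V_C(\mathbf d)$ be the minimax regret of a learner that has $C$ slots and knows $\mathbf d$. The *price of capacity* is
$$\Pi_C(T)=\max_{\mathbf d}\frac{V_C(\mathbf d)}{V_\infty(\mathbf d)}.$$
Our bounds use the factors
$$\rho_\beta(C)=T^{(\beta-1)/(2\beta^{C+1}-2)},\qquad \beta\in\{2,3,4\}.$$
In particular, $\rho_2(C)=T^{1/(2^{C+2}-2)}$, which is at most 2 when $C\ge\log_2\log_2T$.

### 2.2 The cost of a delay sequence

Give each round a price $\lambda_t\ge0$. Write $\lambda(I)=\sum_{t\in I}\lambda_t$ and $\lambda[s,t]=\lambda_s+\dots+\lambda_t$. With $h(a)=\min\{1,\sqrt a\}$, define
$$\Phi(b)=\max_{\lambda[1,T]\le b}\ \sum_{t=1}^Th(\lambda(I_t)).$$
It helps to view the prices as the ticks of a clock. Round $t$ is then pending during the real interval $H_t=(\lambda[1,t-1],\lambda[1,e_t]]$, whose length is $\lambda(I_t)$.

**Lemma 1.** *The function $\Phi$ is non-decreasing, $\Phi(cb)\le\sqrt c\,\Phi(b)$ for $c\ge1$, and $\Phi(1)\ge\sqrt T$. For every set $E$ of rounds,*
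$$\Phi(b)\le|E|+\sqrt{b(T+2D_{\bar E})}.$$

*Proof.* Monotonicity is immediate. The next two claims follow by rescaling the prices and by taking equal prices.

For the last claim, let $v_t=\mathbf 1_{H_t}/\sqrt{|H_t|}\in L^2[0,b]$, with $v_t=0$ if $H_t$ is empty. Then
$$\sum_{t\notin E}\sqrt{|H_t|}=\Big\langle\sum_{t\notin E}v_t,1\Big\rangle\le\sqrt b\,\Big\|\sum_{t\notin E}v_t\Big\|.$$
Each $v_s$ is orthogonal to all but at most $d_s$ later vectors. The squared norm is therefore at most $T+2D_{\bar E}$. ∎

The next lemma holds at any capacity.

**Lemma 2.** *For convex optimization, $V_\infty\ge\frac{\sqrt2}{\pi}\Phi(1)$. For experts and bandits, $V_\infty\gtrsim\Phi(\ln K)$.*

*Proof.* Let $b$ be a positive integer, and consider linear losses on $[-1,1]^b$. Take prices attaining $\Phi(b)$. Let $Z(H)$ be the increment of a standard Brownian motion over an interval $H$.

Choose the unit interval $(j_t-1,j_t]$ that has the largest intersection with $H_t$, and call the intersection $H_t'$. Either $H_t$ meets at most two of the unit intervals or it contains one. Hence $|H'_t|\ge\frac12\min\{1,|H_t|\}$. With $\operatorname{sign}(0)=0$, set
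$$f_t(x)=-\operatorname{sign}(Z(H_t'))\,x_{j_t},\qquad u_j=\operatorname{sign}\big(Z((j-1,j])\big).$$
Feedback delivered before round $t$ depends only on the motion to the left of $H_t$. Thus $\mathbb Ef_t(x_t)=0$.

The signs of centered jointly Gaussian variables with correlation $r\ge 0$ have correlation $\frac2\pi\arcsin r\ge\frac2\pi r$. This gives $-\mathbb Ef_t(u)\ge\frac2\pi\sqrt{|H_t'|}$, so the regret is at least $\frac{\sqrt2}\pi\Phi(b)$.

For convex optimization, take $b=1$ and use the first coordinate. For experts, take $b=\lfloor\log_2K\rfloor\ge\frac12\ln K$. Identify experts with the vertices $u$ of the cube, duplicating vertices if necessary, and give them losses $(1+f_t(u))/2$. This halves the regret. Bandit feedback gives the learner less information, so the bound carries over. ∎

#### 2.2.1 Example: a few slow rounds

Let $T=n^3$, and split the rounds into $n$ blocks of length $n^2$. The first $n$ rounds of each block expire at its end, and the others have no delay. Cauchy–Schwarz gives $\Phi(1)\le n\sqrt n+\sqrt T=2\sqrt T$. However, $n^2$ rounds have delay at least $n^2/2$. Hence $|E|+\sqrt{D_{\bar E}}\ge T^{2/3}/2$ for every $E$.

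### 2.3 Fixed thresholds from prices

We next divide one slot fractionally among the pending rounds. The shares depend only on expirations that have already been announced.

Fix $b>0$. At the start of round $t$, let
$$S_t(z)=\sum_{s\le t}h\big(\lambda[s,\min\{e_s,t\}]\big)\quad\text{evaluated at }\lambda_t=z.$$
This function is concave, non-decreasing and bounded, and it has infinite slope at $0$. Choose $\lambda_t>0$ to maximize $\ln S_t(z)-z/b$, and write $S_t=S_t(\lambda_t)$. For $t\in I_s$, the share of round $s$ is
$$p_{s,t}=\frac{b}{2S_t\sqrt{\lambda[s,t]}}\ \text{ if }\lambda[s,t]<1,\qquad p_{s,t}=0\ \text{ otherwise.}$$
Write $p_s=p_{s,e_s}$, $h_s=h(\lambda(I_s))$ and $S=S_T=\sum_sh_s$. A round is *abandoned* if $p_s=0$ and *retained* otherwise. A retained round satisfies
$$1/p_s=2S_{e_s}h_s/b.\tag{1}$$

**Lemma 3.** *The shares have the following properties.*

1. *$p_{s,t}$ is non-increasing in $t$, and $\sum_{s:\,t\in I_s}p_{s,t}\le1$.*
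2. *At most $S$ rounds are abandoned, and $\sum_{s\text{ retained}}1/p_s\le2S^2/b$.*
3. *$S\le1.6\,\Phi(b)$.*

*Proof.* We have $S_t\ge S_t(0)=S_{t-1}$, which gives monotonicity. The right derivative of $\ln S_t(z)-z/b$ at its maximizer is nonpositive, and it equals $(\sum_sp_{s,t}-1)/b$. This proves the first claim. The second follows from (1) and the fact that abandoned rounds have $h_s=1$.

For the third claim, let $\Lambda=\lambda[1,T]$. If $\Lambda\le b$, then $S\le\Phi(b)$. Otherwise put
$$G(a)=\sum_sh(|H_s\cap(0,a]|).$$
For $0\le z\le\lambda_t$ we have $G(\lambda[1,t-1]+z)=S_t(z)$. A concave function is non-decreasing up to its maximizer, so $\ln G(a)-a/b$ is non-decreasing on $(0,\Lambda]$. Hence $G(\Lambda-b)\le S/\mathrm e$.

The last $b$ units of the clock form a price vector of total $b$. Subadditivity of $h$ now gives
$$S\le G(\Lambda-b)+\sum_sh(|H_s\cap(\Lambda-b,\Lambda]|)\le S/\mathrm e+\Phi(b).$$
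Rearranging proves the claim. ∎

### 2.4 Thresholds that depend on occupancy

Tracking rounds independently with probabilities $p_{s,t}$ uses at most one slot on average, but it can exceed a small capacity too often. We prevent this by sampling more sparingly as the slots fill.

Divide the slots into $L$ pools of sizes $C_0,\dots,C_{L-1}$. Put
$$\rho=\rho_2(L),\qquad\theta=\rho^{-2},\qquad\epsilon_k=\tfrac14\theta^{2^k},\qquad\tau^k_{s,t}=\min\{1,\epsilon_kC_kp_{s,t}\}.$$
Each pool has its own learner. In round $t$ the sampler acts as follows.

1. It drops every round $s$ in pool $k$ whose priority satisfies $U_s\ge\tau^k_{s,t}$.
2. It lets $k_t$ be the first pool with a free slot and plays that pool's proposal. If all pools are full, it sets $k_t=L$, plays a fixed point and does not track $t$.
3. It draws a fresh priority $U_t\sim\mathrm{Uniform}(0,1)$. If $k_t<L$ and $U_t<\tau^{k_t}_{t,t}$, it tracks $t$ in pool $k_t$.

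Let $\omega_t$ indicate that $t$ is retained and $k_t<L$. Thresholds only decrease, so such a round is delivered exactly when $U_t<\tau^{k_t}_{t,e_t}$. A delivered round receives the weight $W_t=1/\tau^{k_t}_{t,e_t}$. Every other round has $W_t=0$.

Let $\mathcal F_t$ be generated by $U_1,\dots,U_t$ and all random seeds other than priorities. Then $k_t$, $\omega_t$, $x_t$ and $f_t$ are $\mathcal F_{t-1}$-measurable. Since the delays are fixed, $W_t$ is $\mathcal F_t$-measurable.

**Theorem 4 (Weights under a hard capacity).** *The sampler satisfies $\mathbb E[W_t\mid\mathcal F_{t-1}]=\omega_t$ and*
$$\mathbb E\sum_t(1-\omega_t)\le S+\rho\sqrt T.\tag{2}$$
*For every retained round $t$ and pool $k$,*
$$\mathbb E\big[W_t^2\,\mathbf 1\{k_t=k\}\big]\le4^{-k}\max\Big\{1,\frac{4\rho^2}{C_kp_t}\Big\}.\tag{3}$$

*Proof.* Given $\mathcal F_{t-1}$, the threshold $\tau^{k_t}_{t,e_t}$ is a constant and $U_t$ is uniform. When $\omega_t=1$, the weight therefore has conditional mean $1$ and conditional second moment $1/\tau^{k_t}_{t,e_t}$.

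Let $\pi_k=\prod_{j<k}\epsilon_j=4^{-k}\theta^{2^k-1}$. We show by induction on $k$ that $\Pr(k_t\ge k)\le\pi_k$ for all $t$. The case $k=0$ is trivial. After the drops in round $t$, the expected number of rounds in pool $k$ is
$$\sum_{s<t\le e_s}\Pr(k_s=k)\,\tau^k_{s,t}\le\pi_k\epsilon_kC_k,$$
by Lemma 3. If $k_t>k$, that pool holds $C_k$ rounds. Markov's inequality gives $\Pr(k_t>k)\le\pi_k\epsilon_k=\pi_{k+1}$.

Now (3) follows from $\pi_k\le4^{-k}$ and $\pi_k/\epsilon_k=4^{1-k}\rho^2$. Finally, $\rho^{2^{L+1}-1}=\sqrt T$ implies $T\pi_L\le\rho\sqrt T$. Adding the abandoned rounds gives (2). ∎

Write $Q_k=\sum_{t:k_t=k}W_t^2$. When every pool is a single slot, (3) and Lemma 3 give
$$\mathbb EQ_k\le8\cdot4^{-k}\rho^2S^2/b.\tag{4}$$

### 2.5 Nested delay sequences

We now construct sequences on which every learner with $C$ slots misses a large group of rounds entirely.

Take positive integers $r_i,c_i$ for $0\le i\le C$. A *segment of depth $i$* consists of $r_i$ consecutive blocks. Each block starts with $c_i$ rounds of its own. If $i<C$, these are followed by one segment of depth $i+1$. A block's own rounds all expire in the last round of the block.

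The *group* of a segment is the set of its blocks' own rounds. The full sequence is one segment of depth $0$, followed by undelayed rounds up to time $T$. Let $n_v$ be the size of group $v$. A group is *unseen* in a run if none of its rounds is delivered.

**Lemma 5.** *On a nested sequence, $V_C$ is at least*

- *(a) $\min_vn_v$ for adaptive linear losses on $[-1,1]$;*
- *(b) $(\sum_vn_v^{-2})^{-1/2}$ for oblivious convex losses in dimension at least $T$;*
- *(c) $(\sum_vn_v^{-1})^{-1}$ for oblivious linear losses on $[-1,1]$.*

*This holds even if a delivery reveals the whole loss function.*

*Proof.* We first show that every run has an unseen group. Suppose otherwise. A delivered round of the outermost group occupies a slot throughout some segment of depth 1. A delivered round of that segment's group occupies a second slot throughout some segment of depth 2. Continuing, we reach a segment of depth $C$ throughout which all slots are occupied by earlier rounds. None of its rounds can be tracked, a contradiction.

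For (a) and (b), fix the learner's seed and an ordering of the groups. Give the groups independent uniform signs $\sigma_v$. Rounds outside all groups have zero loss.

(a) For $t\in v$, let $f_t(x)=\sigma_vx$ if nothing from $v$ has yet been delivered. Otherwise let $f_t=0$. In the first case, flipping $\sigma_v$ changes nothing that the learner has seen. Hence $\mathbb Ef_t(x_t)=0$, and the regret is $\mathbb E|g|$, where $g$ is the sum of all slopes.

Flipping the sign of the first unseen group leaves the learner's whole run unchanged. This map is therefore an involution on sign vectors. It changes $g$ by $2n_v$ in absolute value, where $v$ is that group. The average of $|g|$ over each pair is thus at least $\min_vn_v$.

(b) Assign one coordinate to each group. Let $R=(\sum_vn_v^{-2})^{-1/2}$, and set $f_t(x)=|x_v-\sigma_vR/n_v|$ for $t\in v$. The unit vector $(\sigma_vR/n_v)_v$ has zero loss. Use the same involution. Averaged over a pair, each round of the first unseen group $v$ costs at least $R/n_v$. All other losses are nonnegative, so the regret is at least $R$.

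(c) Run the learner on zero losses, and let $P_v$ be the probability that $v$ is unseen. Since $\sum_vP_v\ge1$, some group satisfies $n_vP_v\ge(\sum_wn_w^{-1})^{-1}$.

Put the loss $\sigma x$ on this group, with $\sigma$ a uniform sign, and zero loss elsewhere. The realized regret is $\sum_{t\in v}(1+\sigma x_t)\ge0$. For seeds that leave $v$ unseen on zero losses, the run is the same for both signs, and the average regret is $n_v$. ∎

It remains to make the groups large while keeping $\Phi(1)$ small.

**Theorem 6 (Easy sequences that need many slots).** *Let $\beta=2,3,4$ in settings (a), (b), (c) respectively. For all $T$ and $C$, some delay sequence satisfies*
$$\Phi(1)\le3\sqrt T\qquad\text{and}\qquad V_C\ge\tfrac1{11}\,\rho_\beta(C)\sqrt T.$$

*Proof.* Write $\rho=\rho_\beta(C)$. If $\rho<2$, take zero delays and use Lemma 2, whose losses are linear and oblivious.

Otherwise choose integer powers of two $q\in(\rho/4,\rho/2]$ and $A\in(\sqrt T/2,\sqrt T]$. Define
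$$Y_0=1,\qquad Y_{i+1}=4q^2Y_i^\beta,\qquad r_i=q^2Y_i^{\beta-1},\qquad c_i=2A/\sqrt{Y_{i+1}}.$$
The $Y_i$ are increasing powers of four, and
$$Y_{C+1}=(2q)^{2(\beta^{C+1}-1)/(\beta-1)}\le T.$$
Hence $Y_{C+1}\le A^2$, and all $r_i$ and $c_i$ are positive integers.

There are $N_i=\prod_{j<i}r_j=4^{-i}Y_i$ groups of depth $i$. Together they contain $c_iN_{i+1}\le4^{-i}A^2/2$ rounds, so the construction fits within $T$ rounds.

The $N_{i+1}$ blocks of depth $i$ are disjoint. By Cauchy–Schwarz, their own rounds contribute at most $c_i\sqrt{N_{i+1}}=2^{-i}A$ to $\Phi(1)$. The final undelayed rounds contribute at most $\sqrt T$. Thus $\Phi(1)\le3\sqrt T$.

A group of depth $i$ has size $r_ic_i=AqY_i^{\beta/2-1}$. This gives:

- for $\beta=2$, $\min_vn_v=Aq$;
- for $\beta=3$, $\sum_vn_v^{-2}=(Aq)^{-2}\sum_i4^{-i}$;
- for $\beta=4$, $\sum_vn_v^{-1}=(Aq)^{-1}\sum_i4^{-i}$.

In each case Lemma 5 gives $V_C\ge\frac34Aq\ge\frac3{32}\rho\sqrt T$. ∎

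## 3 Applications and learning algorithms

We now attach learners to the sampler. None of them knows the delays in advance. We use two standard results for undelayed linear losses $y_1,y_2,\dots$ of unknown scale and number.

- Adaptive gradient descent on the unit ball has regret at most $2\sqrt2\,(\sum\|y_n\|_2^2)^{1/2}$ [11].
- AdaHedge on the simplex has regret at most $c_0(\ln K\sum\|y_n\|_\infty^2)^{1/2}$, for an absolute constant $c_0$ [4, 11].

Both algorithms are deterministic, and both bounds hold for every sequence.

### 3.1 Convex losses with an adaptive adversary

Take $b=1$ and $C$ pools of one slot each. Each pool runs adaptive gradient descent and receives $W_tg_t$ when one of its rounds is delivered. It makes no update while that round is pending, so its delivered rounds form an undelayed game.

**Theorem 7.** *Against an adaptive adversary, this algorithm has regret at most $40\,\rho_2(C)\,\Phi(1)$ on every delay sequence.*

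*Proof.* By convexity, for every $u$ in the ball,
$$\begin{aligned}\sum_t\big(f_t(x_t)-f_t(u)\big)\le{}&2\sum_t(1-\omega_t)+\sum_tW_t\langle g_t,x_t-u\rangle\\&+\sum_t(\omega_t-W_t)\langle g_t,x_t\rangle+\Big\|\sum_t(\omega_t-W_t)g_t\Big\|.\end{aligned}$$
The first term is bounded by (2). The second is at most $2\sqrt2\sum_k\sqrt{Q_k}$ for all $u$, and by (4) this has mean at most $16\rho S$. The third has mean zero. The fourth is the norm of a sum of martingale differences, so its mean is at most $(\sum_k\mathbb EQ_k)^{1/2}\le4\rho S$.

The total is at most $22\rho S+2\rho\sqrt T$. Lemmas 1 and 3 finish the proof. ∎

### 3.2 Convex losses with an oblivious adversary

An oblivious adversary cannot target the moments when early slots are full. A later learner can therefore train throughout the game and be charged for only the fraction of time during which it plays. This lets us cube the sampling rates.

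**Theorem 8.** *Against an oblivious adversary, there is an algorithm with regret $O\big(T^{1/(2\cdot3^C)}\,\Phi(1)\big)$ on every delay sequence.*

*Proof.* Take $b=1$. For this proof, redefine
$$\theta=\tfrac12T^{-3^{-C}},\qquad\epsilon_k=\tfrac14\theta^{3^k},\qquad\pi_k=\prod_{j<k}\epsilon_j=4^{-k}\theta^{(3^k-1)/2}.$$
Since $\theta\le1/2$, we have $\epsilon_k\le\pi_k$ and $\sum_k\epsilon_k\le1/2$.

*The slots.* Slots $k=0,\dots,C-1$ run independently, each with its own uniform priorities $U_{k,t}$. At the start of round $t$, slot $k$ drops its round $s$ if $U_{k,s}\ge\epsilon_kp_{s,t}$. An occupied slot is *closed*. An empty slot also closes for this round with an independent coin, chosen to make the total probability of being closed exactly $\epsilon_k$. An open slot tracks $t$ if $U_{k,t}<\epsilon_kp_{t,t}$.

Such a coin exists by induction on $t$. The slot is occupied with probability $(1-\epsilon_k)\epsilon_k\sum_{s<t\le e_s}p_{s,t}$, which is known and at most $\epsilon_k$.

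*The plays.* Each slot runs adaptive gradient descent and proposes $x_{k,t}$. Let $j_t$ be the largest $j\ge1$ with $U_{j,t}<\epsilon_j$, or $0$ if there is none. Play the proposal of the first open slot $k\ge j_t$. If there is no such slot, play the origin.

Learner $k$ uses a round delivered to its slot only if $j_t=k$, in which case its proposal was played. It gives that round weight $W_{k,t}=1/(\epsilon_kp_t)$. In all other cases $W_{k,t}=0$.

*The analysis.* Let $O_{k,t}$ indicate that slot $k$ is open. Let $\mathcal G$ be generated by the priorities $U_{j,s}$ with $j\ge k$ and $s<t$, and by slot $k$'s coins up to round $t$. Then $x_{k,t}$ and $O_{k,t}$ are $\mathcal G$-measurable.

The current priorities and the variables $O_{i,t}$ with $i<k$ are independent of each other and of $\mathcal G$. Their laws do not depend on $t$. Given $\mathcal G$, learner $k$ therefore plays with probability $\alpha_kO_{k,t}$, where $\alpha_k$ does not depend on $t$.

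Playing learner $k$ requires $j_t=j$ for some $j\le k$, with slots $j,\dots,k-1$ closed. Since $\Pr(j_t=j)\le\pi_j$,
$$\alpha_k\le\sum_{j=0}^k\pi_j\prod_{i=j}^{k-1}\epsilon_i=(k+1)\pi_k.$$
In the same way, no learner plays with probability at most $(C+1)\pi_C$.

For retained $t$, we have $\mathbb E[W_{k,t}\mid\mathcal G]=\nu_kO_{k,t}$, where $\nu_k=\prod_{j>k}(1-\epsilon_j)\ge\frac12$. Also $\mathbb EW_{k,t}^2\le1/(\epsilon_kp_t)$. Let $u$ be the best comparator, which is not random. Charging 2 for each abandoned round and using Lemma 3 gives
$$\mathbb E\sum_tO_{k,t}\big(f_t(x_{k,t})-f_t(u)\big)\le2S+\frac{2\sqrt2}{\nu_k}\sqrt{\frac{2S^2}{\epsilon_k}}\le\frac{10S}{\sqrt{\epsilon_k}}.$$
The regret is therefore at most
$$10S\sum_k\frac{(k+1)\pi_k}{\sqrt{\epsilon_k}}+2(C+1)\pi_CT.$$
Here $\pi_k/\sqrt{\epsilon_k}=2\cdot4^{-k}\theta^{-1/2}$ and $\pi_CT\le4^{-C}\theta^{-1/2}\sqrt T$. The total is $O(\theta^{-1/2}\Phi(1))$. ∎

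### 3.3 Experts

Return to the sampler of Section 2.4. Take $b=\ln K$ and $C$ pools of one slot each. Each pool runs AdaHedge on its delivered vectors $W_t\ell_t$.

**Theorem 9.** *This algorithm has regret $O\big(\rho_2(C)\,\Phi(\ln K)\big)$ on every delay sequence.*

*Proof.* The best expert $u$ is not random, so $\mathbb E\,\omega_t\langle\ell_t,x_t-u\rangle=\mathbb E\,W_t\langle\ell_t,x_t-u\rangle$. By (2) and (4), the regret is at most
$$S+\rho\sqrt T+c_0\sum_k\sqrt{\ln K\;\mathbb EQ_k}\lesssim\rho(S+\sqrt T).$$
Apply Lemmas 1 and 3. ∎

### 3.4 Bandits

A bandit observation concerns only one arm, so a learner benefits from tracking many rounds at once. We first need a learner for a pool of $c$ slots.

We use the hybrid regularizer of [18] and the delay-adapted loss estimator of [8]. Part of the regularizer is set aside for each pending round. Related devices are the allocation of step sizes in [7] and the multi-anchor update of [6].

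Let $\Psi(x)=2\sqrt K-2\sum_i\sqrt{x_i}\ge0$, and let $a_t>0$ be non-decreasing. In round $t$ the pool maintains the function
$$F(x)=\sum_{s\text{ delivered}}W_s\langle\hat\ell_s,x\rangle+\gamma\Psi(x)+c\,a_t\,\mathrm{KL}(x\|\mathrm{unif})-\sum_{s\text{ tracked}}a_s\,\mathrm{KL}(x\|x_s),$$
where $\gamma^2$ is the sum of the squared weights delivered to the pool so far.

The function $F-\gamma\Psi$ is affine plus a nonnegative multiple of $\sum_ix_i\ln x_i$. The multiple is positive whenever the pool has a free slot. In that case $F$ has a unique minimizer, with positive coordinates, and this is the pool's proposal.

Deliveries are processed one at a time. To process $s$, first update $\gamma$ and remove the term $-a_s\mathrm{KL}(x\|x_s)$. Let $z_s$ be the resulting minimizer. Then add $W_s\langle\hat\ell_s,x\rangle$, where
$$\hat\ell_{s,i}=\frac{\ell_{s,i}\,\mathbf 1\{i_s=i\}}{\max\{x_{s,i},z_{s,i}\}}.$$

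**Lemma 10.** *Condition on all priorities. With sums over the pool's delivered rounds, every arm $j$ satisfies*
$$\mathbb E\sum_sW_s\big(\langle\ell_s,x_s\rangle-\ell_{s,j}\big)\le4\sqrt{K\sum_sW_s^2}+c\,a_T\ln K+\sum_s\min\Big\{W_s,\frac{W_s^2}{8a_s}\Big\}.$$

*Proof.* The conditioning fixes the tracking schedule and the weights. We follow $\min F$, which starts at zero.

Raising $a_t$, raising $\gamma$ and dropping a round each add a nonnegative function. Tracking round $t$ subtracts a function whose value and derivative along the simplex vanish at $x_t$. Since $F$ remains convex, $x_t$ remains a minimizer and the minimum is unchanged.

Consider the delivery of $s$, and let $\gamma_s$ be the updated value of $\gamma$. Removing its negative term raises the minimum by at least $a_s\mathrm{KL}(z_s\|x_s)$. At this point, writing $z=z_s$, convexity of $F-\gamma_s\Psi$ gives
$$F(x)\ge F(z)+\gamma_s\sum_i\frac{(\sqrt{z_i}-\sqrt{x_i})^2}{\sqrt{z_i}}.$$
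For every $y\ge0$,
$$y(z_i-x_i)\le2y\sqrt{z_i}\,(\sqrt{z_i}-\sqrt{x_i})\le\gamma_s\frac{(\sqrt{z_i}-\sqrt{x_i})^2}{\sqrt{z_i}}+\frac{y^2z_i^{3/2}}{\gamma_s}.$$
Taking $y=W_s\hat\ell_{s,i}$ shows that the whole delivery raises the minimum by at least
$$a_s\mathrm{KL}(z_s\|x_s)+W_s\langle\hat\ell_s,z_s\rangle-\frac{W_s^2}{\gamma_s}\sum_iz_{s,i}^{3/2}\hat\ell_{s,i}^2.\tag{5}$$

The random seed used to draw $i_s$ has not affected $F$ before this delivery. Given $x_s$ and $z_s$, the arm $i_s$ therefore still has law $x_s$. Let $\delta_s\in[0,1]$ be the total variation distance between $x_s$ and $z_s$. Under this conditioning,
$$\mathbb E\langle\hat\ell_s,z_s\rangle=\sum_i\ell_{s,i}\min\{x_{s,i},z_{s,i}\}\ge\langle\ell_s,x_s\rangle-\delta_s,$$
$$\mathbb E\sum_iz_{s,i}^{3/2}\hat\ell_{s,i}^2\le\sum_i\sqrt{z_{s,i}}\le\sqrt K,\qquad\mathbb E\hat\ell_{s,j}\le\ell_{s,j}.$$
Pinsker's inequality gives
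$$W_s\delta_s-a_s\mathrm{KL}(z_s\|x_s)\le W_s\delta_s-2a_s\delta_s^2\le\min\{W_s,W_s^2/(8a_s)\}.$$

At the end of the game the pool is empty. Evaluating $F$ at vertex $j$ shows that
$$\min F\le\sum_sW_s\hat\ell_{s,j}+2\gamma\sqrt K+c\,a_T\ln K.$$
Sum (5), take expectations, and use $\sum_sW_s^2/\gamma_s\le2\gamma$. ∎

**Theorem 11.** *Let $K\le T$ and $b=\max\{\ln K,K/C\}$. For every delay sequence, the bandit game satisfies*
$$\sqrt{KT}+\Phi(b)\ \lesssim\ V_C\ \lesssim\ \sqrt{KT}+\rho_2(\lceil C/2\rceil)\,\Phi(b).$$
*The upper bound is attained without advance knowledge of the delays. The two bounds match when $C\ge2\log_2\log_2T$.*

*Proof of the upper bound.* Let $B=K/b=\min\{C,K/\ln K\}\ge1$. Use $L=\lceil C/2\rceil$ pools of sizes $C_k=\lceil2^{-k-2}B\rceil\le B$. Their total size is an integer smaller than $B/2+L\le C+\frac12$, so they fit. Pool $k$ runs the learner above with
$$a_t=2^{-k/2}\big(\sqrt{Kt}+\rho S_t\big)/K.$$
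By (1) and (3), a retained round satisfies
$$\mathbb E\big[W_s^2\,\mathbf 1\{k_s=k\}\big]\le2^{-k}\big(1+32\rho^2S_{e_s}h_s/K\big).\tag{6}$$

Put $R=\sqrt{KT}+\rho S$. Summing (6) gives $\sqrt{K\,\mathbb EQ_k}\lesssim2^{-k/2}R$. Also $C_ka_T\ln K\le2^{-k/2}R$. The first two terms of Lemma 10 thus total $O(R)$ over all pools.

For the third term, first consider retained rounds with $S_{e_s}\le2S_s$. By (6),
$$\frac{\mathbb E[W_s^2\,\mathbf 1\{k_s=k\}]}{8a_s}\le2^{-k/2}\Big(\tfrac18\sqrt{K/s}+8\rho h_s\Big).$$
The sum over $s$ and $k$ is $O(R)$.

Each remaining retained round contributes at most $\mathbb EW_s\le1$, so it suffices to count these rounds. Each is pending at a time $t$ when $S_t$ first exceeds some power of two. A retained round pending at $t$ has $p_{s,t}\ge b/(2S_t)$, so at most $2S_t/b$ are pending. At distinct such times, the values $S_t$ lie in distinct dyadic intervals and sum to at most $3S$. There are therefore at most $6S/b\le9S$ of these rounds.

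Removing the weights as in Theorem 9 adds at most $S+\rho\sqrt T$. Lemmas 1 and 3 give the upper bound.

*Proof of the lower bound.* Undelayed bandits have minimax regret $\Omega(\sqrt{KT})$ for $K\le T$ [1], and delays cannot reduce it. Lemma 2 supplies $\Phi(\ln K)$. To obtain $\Phi(K/C)$, we use the change of measure of [1] with gaps that vary by round.

Take prices attaining $\Phi(K/C)$, and set $\Delta_t=h(\lambda(I_t))/8$. In environment $0$, all losses are independent fair bits. In environment $i$, arm $i$ instead has mean $\frac12-\Delta_t$ in round $t$. Let $P_i$ be the law of the learner's history in environment $i$.

No time belongs to $I_t$ for more than $C$ delivered rounds $t$. Hence, in every run,
$$\sum_{t\text{ delivered}}\Delta_t^2\le\frac{C\,\lambda[1,T]}{64}\le\frac K{64}.$$
The divergence from $\mathrm{Bernoulli}(\frac12)$ to $\mathrm{Bernoulli}(\frac12-\Delta_t)$ is at most $4\Delta_t^2$. The chain rule gives $\sum_i\mathrm{KL}(P_0\|P_i)\le K/16$. By the inequalities of Pinsker and Jensen,
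$$\frac1K\sum_iP_i(i_t=i)\le\frac1K+\frac1{\sqrt{32}}\le\frac34.$$
The regret averaged over $i$ is at least $\frac14\sum_t\Delta_t=\Phi(K/C)/32$. ∎

## 4 Asymptotic behavior of the optimal capacity

We now combine the bounds into our main result. Fix a constant $\kappa$ above a sufficiently large absolute threshold. The optimal capacity is
$$C^*(T)=\min\{C\ge1:\Pi_C(T)\le\kappa\}.$$
Constants in statements about $C^*$ may depend on $\kappa$.

**Theorem 12 (Price of capacity).**

1. *For convex optimization with an adaptive adversary, in any dimension,*
$$\Pi_C(T)\asymp T^{1/(2^{C+2}-2)},\qquad C^*(T)=\log_2\log T+O(1).$$
2. *For convex optimization with an oblivious adversary, in dimension at least $T$,*
$$T^{1/(3^{C+1}-1)}\lesssim\Pi_C(T)\lesssim T^{1/(2\cdot3^C)},\qquad C^*(T)=\log_3\log T+O(1).$$
3. *For experts with $2\le K\le T$, $\ C^*(T)=\Theta(\log\log T)$.*
4. *For bandits with $2\le K\le\sqrt T$, $\ C^*(T)=\Theta(K/\log K+\log\log T)$.*

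*In each case, the upper bounds are attained by one algorithm for all delay sequences.*

*Proof.* Let $C\to\infty$ in Theorems 7, 9 and 11, and use the lower bounds of Lemma 2 and Theorem 11. For convex optimization, experts and bandits respectively, this gives
$$V_\infty\asymp\Phi(1),\qquad V_\infty\asymp\Phi(\ln K),\qquad V_\infty\asymp\sqrt{KT}+\Phi(\ln K).$$
All the upper bounds now follow from Theorems 7, 8, 9 and 11.

The sequences of Theorem 6 have $V_\infty\lesssim\sqrt T$ in the convex game. This gives the lower bounds on $\Pi_C$ in parts 1 and 2. Taking logarithms twice gives the stated values of $C^*$.

For experts and bandits, embed setting (c) of Theorem 6 as in the proof of Lemma 2. Since $\rho_4(C)\ge T^{4^{-C-1}}$, the resulting sequence has $V_C\gtrsim T^{4^{-C-1}}\sqrt T$. By Lemma 1, it also has $\Phi(\ln K)\lesssim\sqrt{T\ln K}$.

For experts, $\Pi_C\le\kappa$ therefore forces $T^{4^{-C-1}}\lesssim\kappa\sqrt{\ln T}$. Hence $C=\Omega(\log\log T)$.

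For bandits, $\Pi_C\le\kappa$ forces $T^{4^{-C-1}}\lesssim\kappa\sqrt K$. Thus
$$\log\log T=O(C+\log K).\tag{7}$$
Now take every delay equal to $K$. Equal prices give $\Phi(K/C)\ge\frac12K\sqrt{T/C}$, since $K^2\le T$. Lemma 1 gives $V_\infty\lesssim\sqrt{KT\ln K}$. Theorem 11 then forces $C=\Omega(K/\log K)$, which recovers the fixed-delay requirement of [13]. In particular $\log K=O(C)$, and (7) gives $C=\Omega(\log\log T)$. ∎

## 5 Future work and Conclusion

We have determined how many tracking slots a learner needs to match an unconstrained learner on every delay sequence. Any constant number loses a power of $T$, even with two experts and known delays. With full information, order $\log\log T$ slots lose only a constant factor, even when delays are learned online. Both facts come from a doubly exponential recursion, which describes the occupancy of the sampler and the nesting of the hardest sequences.

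Some questions remain. For oblivious convex losses, our bounds on the price agree only up to one extra slot. For experts, the leading constant of the optimal capacity is open. Finally, our algorithms use the expiration times of untracked rounds. We do not know whether $O(\log\log T)$ slots suffice when these are hidden.
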